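# What a goal reaching policy is worth for enhancement of learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent can be made to reach the goal in every episode by giving it a basis policy to fall back on. Osinenko et al. (2024) hypothesized that this also speeds up learning, and argued that some prior insight of this kind is indispensable. We determine what the basis policy is worth in undiscounted problems with $n$ unbounded state variables, $m$ action variables and quadratically growing costs. The dynamics are unknown and possibly unstable, and the optimal action-value function is Lipschitz. With a basis policy, the regret over $K$ episodes is $\tilde O(K^{(d+1)/(d+2)})$, where $d=n+m$, plus a burn-in exponential in $d$. Without one, a randomized agent still reaches the goal in every episode almost surely and attains the same optimal rate. Its burn-in is triply exponential in the dimension, and we prove that no agent can avoid this. A basis policy therefore leaves the rate of learning unchanged and removes two exponentials from the burn-in.

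## 1 Background and problem statement

We study a Markov decision process $(\mathbb S,\mathbb A,p,c)$ with the following ingredients:

1. $\mathbb S=\mathbb R^n$ is the *state space*, with the Euclidean norm;
2. $\mathbb A=[0,1]^m$ is the *action space*, with the maximum norm;
3. $p(\cdot\mid s,a)$ is a Borel *transition kernel*;
4. $c(s,a)\ge0$ is a Borel *cost*, that is, the negative of the reward.

The goal $\mathbb G$ is the closed unit ball. Episode $k$ starts at a state $s_0^k$ and ends when the state enters $\mathbb G$. There is no other way to end an episode. The agent observes states and incurred costs, and may randomize.

Let $J^\pi(s)$ be the expected total cost of an episode started at $s$ under a policy $\pi$. Write $Pf(s,a):=\int f\,\mathrm dp(\cdot\mid s,a)$, and put
$$J:=\inf_\pi J^\pi,\qquad Q:=c+PJ .$$
Then $J=0$ on $\mathbb G$, and $J(s)=\inf_aQ(s,a)$ elsewhere (Bertsekas and Shreve 1978, Proposition 9.8).

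For $L\ge2$, let $\mathcal M_L$ be the class of environments with $1<\|s_0^k\|\le L$ for all $k$ that satisfy the following conditions outside $\mathbb G$.

* **(A1)** $c(s,a)\ge\|s\|^2$ and $J(s)\le L\|s\|^2$.
* **(A2)** For $S'\sim p(\cdot\mid s,a)$, we have $\|\mathbb ES'\|\le L\|s\|$ and $\mathbb E\|S'-\mathbb ES'\|^8\le L^8$.
* **(A3)** If $\|s'\|\le\|s\|$, then $|Q(s,a)-Q(s',a')|\le L\|s\|\,\|s-s'\|+L\|s\|^2\|a-a'\|$.

Condition (A1) places the optimal cost between two quadratics, as Osinenko et al. (2024) suggest doing for the critic. Condition (A2) admits Gaussian noise and lets a wrong action multiply the state by $L$. Condition (A3) is the usual Lipschitz assumption of nonparametric reinforcement learning, scaled to quadratic growth. The agent knows $n$, $m$ and $L$.

Learning is measured by the regret
$$\operatorname{Reg}_K:=\sum_{k=1}^K\big(\text{total cost of episode }k-J(s_0^k)\big),$$
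which is infinite if some episode never ends. Throughout,
$$d:=n+m,\qquad \gamma:=\frac{d+1}{d+2}.$$

A *basis policy* $\pi_0$ is a policy, handed to the agent in advance, that reaches $\mathbb G$ from every state. It may be far from optimal. We ask how much better an agent with a basis policy can learn than an agent without one.

### 1.1 Contribution

At a fixed confidence level, and for large enough $L$ and $n$, the answer is as follows.

| | Goal reached in every episode | Optimal order of regret in $K$ | Additive burn-in |
|---|---|---|---|
| Basis policy of quadratic cost | almost surely | $K^\gamma$, up to logarithms | at most $\exp(O(d))$ |
| No basis policy | almost surely | $K^\gamma$, up to logarithms | between $\exp\exp\exp(\Omega(n))$ and $\exp\exp\exp(O(d))$ |

The constant in front of $K^\gamma$ does not depend on the dimension, and the two bounds in the last cell match when $m=O(n)$. We also show that $2^{n/2-7}$ bits of arbitrary side information do not remove the triple exponential.

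To our knowledge, this is the first rate-optimal regret bound for nonparametric goal reaching with unbounded states and values that assumes no stabilizing policy, simulator or reset. The code of such an agent is given by Algorithms 1 and 2, and the claims are Theorems 1 and 2.

## 2 Related work

Osinenko et al. (2024) let a critic decide when to invoke $\pi_0$. They proved that goal reaching is inherited from $\pi_0$, and supported faster learning by experiments. Bolychev et al. (2025) turned the scheme into a wrapper for trained policies. Osinenko (2026) removed the fallback for a known model, subject to a feasibility condition. None of these works bounds regret. Wendl et al. (2026) obtain sublinear regret with a given safe prior policy.

Regret in goal reaching problems is well understood when the optimal cost is bounded and the model is tabular (Tarbouriech et al. 2021; Cohen et al. 2021) or linearly parametrized (Min et al. 2022). The rate $K^\gamma$ is known for fixed horizons and bounded metric spaces (Song and Sun 2019; Sinclair et al. 2019). Jin et al. (2025) and Flynn et al. (2026) allow unbounded states, but their episodes end at a fixed horizon whatever the agent does. Shah et al. (2020) ensure stability on unbounded spaces with a simulator.

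The closest result in spirit is that of Chen and Hazan (2021). For linear systems, they showed that the lack of a stabilizing controller costs an additive term exponential in the dimension. For nonparametric systems, Xie and Guo (2000) proved that no deterministic feedback stabilizes all scalar plants with Lipschitz constant $3/2+\sqrt2$. See Liu (2026) for vector plants. Our guarantee is compatible with this limit because the agent is randomized and the environment is fixed in advance.

We borrow the following tools:

* the step sizes and the regret recursion of Jin et al. (2018);
* truncation of episodes with a terminal cost (Cohen et al. 2021);
* truncated means (Bubeck et al. 2013);
* the exponential weights of Auer et al. (2002), applied to candidate controllers by Li et al. (2023).

Searching through controllers goes back to Mårtensson (1985). Liu and Li (2018) stabilize parametric systems by waiting for a favorable random event. The lower bound on the rate adapts the contextual bandit construction of Lu et al. (2010) and Slivkins (2014).

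## 3 Suggested approach

We first design a learner that can use any basis policy, and then a substitute for the basis policy that needs no knowledge of the environment. By Theorem 2 below, any such substitute has unbounded expected cost. The learner must therefore call it very rarely.

Optimistic learners are drawn to distant unexplored states, so rare calls do not come by themselves. We let the learner act inside a shrinking funnel and charge it a fictitious quartic penalty. The penalty is never really paid, so it enters the regret with a negative sign. There it cancels the estimation bias at distant states and limits the number of calls to a power of $\log K$.

**Grids.** *Shell* $\ell\ge0$ is the set $\{2^\ell<\|s\|\le2^{\ell+1}\}$. For $\omega\in(0,1]$, an $\omega$-*grid* of the shell consists of a partition into Borel cells of diameter at most $\omega2^\ell$ and an $\omega$-net of $\mathbb A$. We choose it with at most $(9/\omega)^d$ cell–action pairs.

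**Parameters.** The constants $C_W$, $C_b$ and $\theta\le1/(16L)$ depend only on $L$ and are fixed in the appendix. Put $\rho:=1+1/(8L)$ and $\kappa:=\lceil(18/\theta)^{d+1}\rceil$. An epoch with funnel size $R$ lasts $K_R:=\kappa R$ episodes and uses
$$\varepsilon:=R^{-1/(d+2)},\quad u_h(s):=\rho^h\|s\|^4,\quad H:=\lceil\log_\rho R\rceil,\quad\Lambda:=\lceil H/\theta\rceil,\quad\iota:=\log(2HK_R^5).$$

**Critic.** For every step $h$ and shell $\ell$ with $\rho^h16^\ell<R$, set
$$B:=4^\ell+\varepsilon\rho^h16^\ell,\qquad\omega:=\theta\varepsilon\rho^h16^\ell/B,$$
and take an $\omega$-grid. Each *entry* $(h,x,a)$, with $x$ a cell and $a$ a grid action, stores a number $\hat Q$ and a count $N$. Its *index* is $0$ if $N=0$, and $\hat Q-b_N$ otherwise, where
$$b_N:=C_bB\Big(\omega+\frac{\Lambda\iota}{\omega N}\Big).$$
The critic value $\hat V_h(s)$ is $0$ on $\mathbb G$. Outside $\mathbb G$, it is $L\|s\|^2+\varepsilon R$ if $u_h(s)>R$. Otherwise it is the smallest index in the cell of $s$, clipped to $[0,C_WB]$.

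> **Algorithm 1** (goal reaching learner with basis policy $\pi_0$).
>
> For $R=2^j$ with $j=\lceil4\log_2L\rceil,\lceil4\log_2L\rceil+1,\dots$, set all $\hat Q$ and $N$ to zero and play $K_R$ episodes. At step $h=0,1,\dots$ of an episode:
>
> 1. If $S_h\in\mathbb G$, the episode is over.
> 2. If $u_h(S_h)>R$, *call* $\pi_0$ for the rest of the episode.
> 3. Otherwise take the action $A_h$ of smallest index in the cell of $S_h$, and observe $S_{h+1}$.
> 4. Set $y\leftarrow c(S_h,A_h)+\varepsilon u_h(S_h)+\hat V_{h+1}(S_{h+1})$.
> 5. In the entry used, set $N\leftarrow N+1$ and then $\hat Q\leftarrow(1-\alpha_N)\hat Q+\alpha_N\min\{y,B/\omega\}$, where $\alpha_N:=\frac{\Lambda+1}{\Lambda+N}$.

The substitute for $\pi_0$ guesses a controller in every shell. If the guesses are right in enough consecutive shells, these shells hold the state back while the lower ones are learned. The probability of this event is bounded below uniformly in the scale, so repeated trials eventually succeed.

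Fix a $1/(16L)$-grid of shell $0$ and rescale it to all shells. A *plan* assigns a grid action to each cell of $2w+1$ consecutive shells, indexed relative to the middle one. When it is run from shell $\ell$, it acts on shells $\ell-w,\dots,\ell+w$. It stops when the state enters $\mathbb G$, leaves these shells, or has made $T$ steps.

Let $\mathcal P$ be the finite set of plans, and put $\lambda:=1/(8M|\mathcal P|)$ and $\zeta:=\lambda/64$. The constants $w$, $T$ and $M$ depend only on $L$. Let $v(s):=\|s\|\mathbf 1\{s\notin\mathbb G\}$.

> **Algorithm 2** (substitute for a basis policy).
>
> Repeat the following *trial*, stopping as soon as the state enters $\mathbb G$.
>
> 1. Let $s^\dagger$ be the current state, and set the budget to $32\|s^\dagger\|$.
> 2. For each shell $\ell$ independently, guess a plan uniformly at random. Let the distribution $q_\ell$ put mass $1-\zeta$ on it and spread mass $\zeta$ uniformly over $\mathcal P$.
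> 3. While the budget is at least $\|s\|$, where $s$ is the current state and $\ell$ its shell:
>    * subtract $\|s\|$ from the budget;
>    * run a plan $g\sim q_\ell$, ending at a state $s'$, and set $X\leftarrow v(s')/2^\ell$;
>    * multiply $q_\ell(g)$ by $\exp(-\lambda X/q_\ell(g))$ and renormalize $q_\ell$.

The main result reads as follows.

**Theorem 1.** *There is a constant $C$, depending only on $L$, for which the following statements hold.*

1. *In any environment, if $\pi_0$ reaches $\mathbb G$ from every state with probability at least $1-\eta$, then so does Algorithm 1 in each episode.*
2. *Let the environment be in $\mathcal M_L$, and let $J^{\pi_0}(s)\le L_0\|s\|^2$ for all $s$. Then, for all $K\ge3$,*
$$\mathbb E\operatorname{Reg}_K\le CK^\gamma\log^5K+e^{Cd}L_0^6 .$$
3. *Let the environment be in $\mathcal M_L$, and let Algorithm 2 replace $\pi_0$. Then almost surely every episode reaches $\mathbb G$. For each $\delta\in(0,1/2]$, with probability at least $1-\delta$, simultaneously for all $K\ge3$,*
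$$\operatorname{Reg}_K\le C\delta^{-1}K^\gamma\log^7K+\delta^{-\exp\exp(Cd)} .$$

**Remark 1.** By statement 3, $\operatorname{Reg}_K=O(K^\gamma\log^7K)$ almost surely, although the agent is given no basis policy.

**Remark 2.** Algorithm 1 does not use $L_0$. The quality of the basis policy affects only the burn-in.

**Remark 3.** As in Osinenko et al. (2024), statement 1 holds because the learner acts only finitely often in an episode. The funnel takes the place of their test for improvement of the critic.

## 4 Hard environments

Two families of environments show that both terms in statement 3 are needed.

The first hides a slightly better action at each of many start states. Every policy reaches the goal within two steps, so a basis policy is of no help.

In the second, the state moves cyclically through $2^{n-1}$ rays. A hidden correct action shrinks it, and a wrong one expands it. What the agent learns at one point can be reused only if the state is at nearly the same radius one cycle later. That event has doubly exponentially small probability, and the state grows geometrically until it occurs.

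**Theorem 2.** *There is an absolute constant $L_*$ such that the following statements hold for $L\ge L_*$ and every randomized agent.*

1. *Suppose the agent is given a basis policy with $J^{\pi_0}(s)\le3\|s\|^2$. For every $K$, there are an environment in $\mathcal M_L$ and such a policy for which, with probability at least $1/2$,*
$$\operatorname{Reg}_K\ge K^\gamma/17-4\sqrt K .$$
2. *Suppose the agent has no basis policy and $n\ge20$. For every $\delta\in(0,1/2]$, there is an environment in $\mathcal M_L$ in which, with probability at least $\delta$, the first episode costs at least $\delta^{-\exp(2^{n-9})}$.*
3. *Suppose $n\ge20$ and that the agent receives $2^{n/2-7}$ bits of advice, which may be any measurable function of $(p,c)$. There is an environment in $\mathcal M_L$ in which, with probability at least $1/2$, the first episode costs at least $\exp\exp(2^{n-9})$.*

**Remark 4.** Letting $\delta\to0$ in statement 2 shows that, without a basis policy, the worst-case expected regret is infinite already for $K=1$.

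**Remark 5.** By (A.2) and Lemma 1 below, every environment in $\mathcal M_L$ has a basis policy that can be described with $e^{O(d)}$ bits per shell. Statement 3 shows that any useful replacement must also contain exponentially many bits. This gives a precise form to the claim that a basis policy is a minimal kind of prior insight.

### 4.1 Limitations

The agent needs to know $L$. Condition (A3) is an assumption on the optimal action-value function, and does not follow from Lipschitz dynamics alone. Condition (A2) excludes noise that grows with the state. Goal reaching means first entry, so staying in $\mathbb G$ is not addressed.

We have not optimized the logarithms, the factor $\delta^{-1}$, or the constant $L_*$. The constants at the top of the triple exponential differ between the two bounds. Algorithm 2 is not practical, and Theorem 2 shows that no replacement can be practical on the whole class.

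## 5 Conclusion

In the class studied here, a basis policy is needed neither for almost sure goal reaching nor for learning at the optimal rate. It does make the worst-case expected regret finite, and it reduces the burn-in from triply to at most singly exponential in the dimension. This confirms the hypothesis of Osinenko et al. (2024) for the early phase of learning and shows that the gain does not extend to the asymptotic rate.

# Technical appendix

## A Formal analysis of the approach

The letter $C$ denotes a positive constant that depends only on $L$ and may change between occurrences. Logarithms are natural unless a base is shown.

### A.1 Recalls and definitions

Besides the inequalities of Hoeffding, Pinsker and Doob, we use the following facts.

* **Step sizes** (Jin et al. 2018, Lemma 4.1). Put $\alpha_N^i:=\alpha_i\prod_{j=i+1}^N(1-\alpha_j)$. Then $\sum_{i=1}^N\alpha_N^i=1$, $\max_i\alpha_N^i\le2\Lambda/N$ and $\sum_{N\ge i}\alpha_N^i=1+1/\Lambda$.
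* **Freedman's inequality** (Freedman 1975). Consider a sum of martingale differences bounded by $b$, with total conditional variance at most $V$. Its absolute value exceeds $\sqrt{2Vz}+bz$ with probability at most $2e^{-z}$.
* **Harris's inequality.** Increasing events in independent random variables are positively correlated.
* **Kirszbraun's theorem.** A Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant.

For $s\notin\mathbb G$, conditions (A1)–(A3) give
$$\|s\|^2\le J(s),\qquad c(s,a)\le Q(s,a)\le2L\|s\|^2,\qquad\mathbb E\|S'\|^8\le(2L\|s\|)^8.\tag{A.1}$$

Let $x$ be a cell of an $\omega$-grid of shell $\ell$. Take a minimizer of $Q$ at some point of $x$, and let $a_x$ be the nearest grid action. By (A3),
$$Q(s,a_x)\le J(s')+8L\omega4^\ell\qquad\text{for all }s,s'\in x.\tag{A.2}$$

Put $\Delta:=Q-J\ge0$, and call $a$ *good* at $s$ if $\Delta(s,a)\le\|s\|^2/2$. If $\omega\le1/(16L)$, then $a_x$ is good throughout $x$.

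**Lemma 1.** *For every $s\notin\mathbb G$ and every action, $\operatorname{Var}J(S')\le C_0\|s\|^2$, where $C_0$ depends only on $L$. Put $U:=J^2+4LC_0J$. Then $\|s\|^4\le U(s)\le C\|s\|^4$ outside $\mathbb G$, and good actions satisfy*
$$PJ\le\Big(1-\frac1{2L}\Big)J,\qquad PU\le\Big(1-\frac1{4L}\Big)U .$$

**Proof.** For all $z,z'\in\mathbb R^n$,
$$|J(z)-J(z')|\le L\max\{\|z\|,\|z'\|\}\,(\|z-z'\|+1).$$
This follows from (A3) if both points lie outside $\mathbb G$, and from (A1) otherwise. With $\xi:=S'-\mathbb ES'$, we get
$$|J(S')-J(\mathbb ES')|\le L(L\|s\|+\|\xi\|)(\|\xi\|+1),$$
and (A2) gives the variance bound. The bounds on $U$ follow from (A1) and (A.1).

For a good action, $PJ=Q-c\le J-\|s\|^2/2\le(1-\frac1{2L})J$. Hence $P(J^2)\le(1-\frac1{2L})^2J^2+C_0J$. Adding $4LC_0PJ$ gives the last claim. ∎

### A.2 Proof of main theorem

The proof rests on one proposition for each algorithm.

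**Proposition 1.** *Consider an epoch of Algorithm 1 with $K=K_R$ episodes in an environment from $\mathcal M_L$. Assume that every call ends almost surely. Let $\nu$ be the number of calls, and let $\Sigma$ be the sum of the squared norms of the states at which they start.*

*There is a random variable $\mathcal N\ge0$ such that the regret over any initial segment of the epoch is at most $\mathcal N$ plus the cost of the calls. Moreover,*
$$\mathbb E\mathcal N\le CK^\gamma\log^5K,\qquad\mathbb E\nu\le C\kappa\log^5K,\qquad\mathbb E\Sigma\le C\kappa\sqrt K\log^5K .$$

**Proof.** Call a step *active* if the learner chooses the action. Until $\theta$ is fixed in Step 5, the constants $C$ do not depend on it.

*Step 1: size of the tables.* Fix $(h,\ell)$.

If $\varepsilon\rho^h4^\ell\ge1$, then $B\le2\varepsilon R$ and $\omega\ge\theta/2$. Otherwise $B\le2\cdot4^\ell$ and $\omega\ge\theta\varepsilon4^\ell/2$. Since $\varepsilon^{-(d+1)}=\varepsilon R$, both cases give
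$$(9/\omega)^d\,\frac B\omega\le2\cdot9^d(2/\theta)^{d+1}\varepsilon R\le\varepsilon K.\tag{A.3}$$
At each step at most $\log K$ shells are used, so there are at most $HK^2$ entries in total. We also have $B\le2K$, and
$$\omega B\le\theta\varepsilon u_h(s)\quad\text{for every }s\text{ in shell }\ell.\tag{A.4}$$

*Step 2: concentration.* Define
$$W_h:=J+8L\varepsilon\rho^hU,$$
and choose $C_W$ so that $W_h\le C_WB$ on each shell.

By construction, $0\le\hat V_h(s)\le C(\|s\|^2+\varepsilon u_h(s))$ at all times. By (A.1), each target $y$ therefore has conditional second moment at most $CB^2$. Truncation at $B/\omega$ lowers its conditional mean by at most $C\omega B$.

Let $s_i$ be the state at the $i$-th visit to an entry $(h,x,a)$, and let
$$\mu_i:=c(s_i,a)+\varepsilon u_h(s_i)+P\hat V_{h+1}(s_i,a)$$
be the conditional mean of the target at that visit. After $N$ visits, $\hat Q$ is the average of the truncated targets with weights $\alpha_N^i$.

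Apply Freedman's inequality with $b=2\Lambda B/(\omega N)$, $V=CB^2\Lambda/N$ and $z=\iota$. Use $\sqrt{\Lambda\iota/N}\le\omega+\Lambda\iota/(\omega N)$ and take a union bound over all entries and all $N\le K$. We obtain an event $\mathcal E$ of probability at least $1-K^{-2}$ on which
$$\Big|\hat Q-\sum_{i=1}^N\alpha_N^i\mu_i\Big|\le CB\Big(\omega+\frac{\Lambda\iota}{\omega N}\Big)\tag{A.5}$$
holds for every visited entry at all times.

*Step 3: optimism.* We claim that, on $\mathcal E$, the inequality $\hat V_h\le W_h$ holds at all times.

On $\mathbb G$ both sides vanish. If $s\notin\mathbb G$ and $u_h(s)>R$, then $\|s\|^2\le u_h(s)/\sqrt R\le\varepsilon u_h(s)$. Hence $\hat V_h(s)\le(L+1)\varepsilon u_h(s)\le W_h(s)$. These two cases cover all states when $h=H$.

Suppose the claim holds at step $h+1$, and consider an entry $(h,x,a_x)$. The action $a_x$ is good, and $\rho(1-\frac1{4L})\le1-\frac1{8L}$. Lemma 1 gives
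$$\mu_i\le Q(s_i,a_x)+\varepsilon\rho^h\big(\|s_i\|^4+8L\rho\,PU(s_i,a_x)\big)\le Q(s_i,a_x)+8L\varepsilon\rho^hU(s_i).$$
The function $U$ varies by at most $C\omega16^\ell$ on $x$. Together with (A.2), this yields $\mu_i\le\inf_xW_h+C\omega B$.

Choose $C_b$ at least as large as the sum of this constant and the one in (A.5). The index of $(h,x,a_x)$ is then at most $\inf_xW_h$, which proves the claim. It also follows that the upper clip is inactive on $\mathcal E$. Thus $\hat V_h(S_h)$ is at least the index of the chosen action.

*Step 4: summing over the visits to an entry.* Work on $\mathcal E$, and fix an entry visited $N^*\ge1$ times. By (A.5), its index after $N\ge1$ visits is at least $\sum_i\alpha_N^i\mu_i-2b_N$.

Put $z_i:=\sum_{N=i}^{N^*-1}\alpha_N^i$. Then $z_i\le1+1/\Lambda$ and $\sum_{i=1}^{N^*}(1-z_i)=1$. Also put
$$\bar\mu:=\sup_{s\in x}Q(s,a)+C\varepsilon\rho^h16^\ell .$$
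By Step 3 and (A.1), a large enough $C$ gives $\mu_i\le\bar\mu$ for all $i$. Therefore
$$\sum_{i=1}^{N^*}\big(\mu_i-\hat V_h(s_i)\big)\le\sum_i(1-z_i)\mu_i+2\sum_{N=1}^{N^*-1}b_N\le\bar\mu+\frac1\Lambda\sum_i(\bar\mu-\mu_i)+2\sum_{N=1}^{N^*-1}b_N,$$
where each critic value is taken at the time of the visit.

We have $\bar\mu\le CB$. By (A3) and (A.4),
$$\bar\mu-\mu_i\le P(J-\hat V_{h+1})(s_i,a)+C\varepsilon u_h(s_i).$$
Sum over all entries of step $h$, using (A.3), (A.4) and $1/\Lambda\le\theta$. This gives
$$\sum\Big(\mu-\hat V_h(S_h)-\frac1\Lambda P(J-\hat V_{h+1})(S_h,A_h)\Big)\le\frac C\theta\,\varepsilon K\log^4K+C\theta\varepsilon\sum u_h(S_h).\tag{A.6}$$
Here the sums run over the episodes that are active at step $h$, and $\mu$ is the conditional mean of the target.

Outside $\mathcal E$, the left side of (A.6) is at most $CK^2$. So (A.6) also holds in expectation, with a larger constant.

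*Step 5: recursion over steps.* Let $\sigma\le H$ be the first inactive step of an episode. For $h\le\sigma$, put
$$G_h:=\sum_{t=h}^{\sigma-1}\big(c(S_t,A_t)+\varepsilon u_t(S_t)\big)+\hat V_\sigma(S_\sigma).$$
We have $c=\Delta+J-PJ$ and $\hat V_\sigma(S_\sigma)\ge J(S_\sigma)+\varepsilon R\,\mathbf 1\{\text{call}\}$. With $\mathbb E_h$ denoting expectation given the history up to $S_h$, it follows that
$$\mathbb E_hG_h\ge J(S_h)+\mathbb E_h\Big[\sum_{t=h}^{\sigma-1}\big(\Delta(S_t,A_t)+\varepsilon u_t(S_t)\big)+\varepsilon R\,\mathbf 1\{\text{call}\}\Big].\tag{A.7}$$

Let $D_h$ be the expected sum of $G_h-\hat V_h(S_h)$ over the episodes active at step $h$, so that $D_H=0$. Since $G_\sigma=\hat V_\sigma(S_\sigma)$,
$$D_h-D_{h+1}=\mathbb E\sum\big(\mu-\hat V_h(S_h)\big).$$
By (A.7), $\mathbb E\sum P(J-\hat V_{h+1})(S_h,A_h)\le D_{h+1}$. Hence $D_h$ is at most $(1+1/\Lambda)D_{h+1}$ plus the expectation of the right side of (A.6). As $\Lambda\ge H$,
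$$D_0\le\frac C\theta\,\varepsilon K\log^5K+C\theta\,\mathcal U,\qquad\text{where }\ \mathcal U:=\varepsilon\,\mathbb E\sum_{\text{active}}u_h(S_h)<\infty .$$

On $\mathcal E$, Step 3 gives $\hat V_0(s_0^k)\le J(s_0^k)+C\varepsilon$. Outside $\mathcal E$, we have $\hat V_0(s_0^k)\le C$. So (A.7) implies
$$D_0\ge\mathbb E\sum_{\text{active}}\Delta+\mathcal U+\varepsilon R\,\mathbb E\nu-C\varepsilon K .$$
Now fix $\theta\le1/(16L)$ so small that the coefficient $C\theta$ of $\mathcal U$ is at most $1/2$. Then
$$\mathbb E\sum_{\text{active}}\Delta+\tfrac12\,\mathcal U+\varepsilon R\,\mathbb E\nu\le C\varepsilon K\log^5K.\tag{A.8}$$

*Step 6: the three bounds.* The bound on $\mathbb E\nu$ follows from (A.8) and $K=\kappa R$.

Since $R\ge L^4$, every call follows an active step, and at that step $\|S_h\|^2\le\sqrt R\le\sqrt K$. If $\xi$ is the centered noise of that step, the call starts at a state of squared norm at most
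$$2L^2\sqrt K+2\|\xi\|^2\le C\sqrt K+2\|\xi\|^4/\sqrt K .$$
There are at most $KH$ active steps, so $\mathbb E\Sigma\le C\sqrt K(\mathbb E\nu+H)$.

Finally, the active steps of an episode cost
$$J(S_0)-J(S_\sigma)+\sum_{h<\sigma}\Delta(S_h,A_h)+\sum_{h<\sigma}\big(J(S_{h+1})-PJ(S_h,A_h)\big).$$
Accumulated over the epoch, the last sum is a martingale. By Lemma 1 and (A.8), its variance is at most $C\mathcal U/\varepsilon\le CK\log^5K$. Let $\mathcal N$ be the maximum of its absolute value plus $\sum_{\text{active}}\Delta$. The bound on $\mathbb E\mathcal N$ follows from Doob's inequality, (A.8) and $\varepsilon K=\kappa^{1/(d+2)}K^\gamma\le CK^\gamma$. ∎

**Proposition 2.** *In every environment from $\mathcal M_L$, Algorithm 2 reaches $\mathbb G$ almost surely from every $s\notin\mathbb G$. For each $\delta\in(0,1/2]$, with probability at least $1-\delta$, its cost is at most $\delta^{-A}\|s\|^2$, where $A:=\exp\exp(Cd)$.*

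**Proof.** *Step 1: a contracting plan.* Let $g_\ell$ be a plan that, when run from shell $\ell$, uses the action $a_x$ in every cell $x$. All these actions are good. We bound $\mathbb EX$ according to how the plan stops, using $v^2\le J$ and Lemma 1.

* Stopping in $\mathbb G$ or below shell $\ell-w$ contributes at most $2^{-w}$.
* Above shell $\ell+w$ we have $v\le J/2^{\ell+w+1}$. Since $J(S_t)$ is a supermartingale until the plan stops, this case contributes at most $2L\,2^{-w}$.
* Stopping after $T$ steps contributes at most $2\sqrt L\,(1-\frac1{2L})^{T/2}$.

Choose $w$ and $T$ so that $\mathbb E[X\mid g_\ell]\le1/2$ from every state of shell $\ell$. Then $\log|\mathcal P|\le e^{Cd}$.

Put $M:=\sum_{t=0}^T(2L)^{2t}$. By (A.1), any plan run from $s$ satisfies $\mathbb E\sum_t\|S_t\|^2\le M\|s\|^2$, where the sum includes the final state. In particular, $\mathbb EX^2\le4M$.

*Step 2: a supermartingale.* Put $Z_\ell:=\lambda^{-1}\log(1/q_\ell(g_\ell))\ge0$. Suppose a plan $g\sim q_\ell$ is run and $Z_\ell$ changes to $Z_\ell'$. The inequalities $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $\log z\le z-1$ give
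$$Z'_\ell-Z_\ell\le\frac{X\mathbf 1\{g=g_\ell\}}{q_\ell(g_\ell)}-X+\frac{\lambda X^2}{2q_\ell(g)} .$$
The conditional mean of $X+Z_\ell'-Z_\ell$ is therefore at most $\frac12+2\lambda M|\mathcal P|=\frac34$.

Let $Y_0=s^\dagger,Y_1,\dots$ be the states between consecutive plans of a trial, and let $\ell^\dagger$ be the shell of $s^\dagger$. With the current values of $Z_\ell$, define
$$\Phi_i:=v(Y_i)+\frac14\sum_{j<i}v(Y_j)+\sum_{\ell=0}^{\ell^\dagger+3}2^\ell Z_\ell .$$
Stop this process when the trial ends or when $Y_i$ lies above shell $\ell^\dagger+3$. Since $v>2^\ell$ on shell $\ell$, the stopped process is a nonnegative supermartingale.

*Step 3: success of a trial.* Initially $Z_\ell\le\bar z:=\lambda^{-1}\log(|\mathcal P|/\zeta)$ in every shell. If the plan guessed in shell $\ell$ is $g_\ell$, then $Z_\ell\le2\zeta/\lambda=1/32$.

Put $D:=\lceil\log_2(4\bar z)\rceil\le C\log|\mathcal P|$. With probability at least $|\mathcal P|^{-D-3}$, the guess is $g_\ell$ in all shells with $\ell^\dagger-D<\ell\le\ell^\dagger+3$. In that case
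$$\Phi_0\le\|s^\dagger\|+\bar z\,2^{\ell^\dagger-D+1}+2^{\ell^\dagger+4}/32\le2\|s^\dagger\| .$$

Given such guesses, the maximal inequality shows that $\sup_i\Phi_i<8\|s^\dagger\|$ with probability at least $3/4$. On this event no $Y_i$ lies above shell $\ell^\dagger+3$, and $\sum_{j\le i}v(Y_j)<32\|s^\dagger\|$ for all $i$. The budget never runs out. Since $v>1$ outside $\mathbb G$, the trial must end in $\mathbb G$.

Thus each trial succeeds, whatever its start state, with probability at least
$$p_0:=\tfrac34|\mathcal P|^{-D-3}\ge\exp(-e^{Cd}).$$
This proves almost sure goal reaching.

*Step 4: the cost.* Because of the budget, the squared norms of the states at which a trial starts its plans sum to at most $1024\|s^\dagger\|^2$. By Step 1 and (A.1), the expected cost of a trial and its expected final squared norm are both at most $C_1\|s^\dagger\|^2$, where $C_1:=2048LM$. The first $j$ trials therefore cost at most $2C_1^j\|s\|^2$ in expectation.

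Take $j:=\lceil p_0^{-1}\log(2/\delta)\rceil$. With probability at least $1-\delta$, at most $j$ trials are needed and they cost at most $4C_1^j\|s\|^2/\delta$. This is at most $\delta^{-C/p_0}\|s\|^2$. ∎

**Proof of Theorem 1.** The learner acts at most $H$ times in an episode. Unless the goal has been reached, $\pi_0$ then takes over for good. This proves statement 1.

The epoch containing episode $K$ has length at most $\bar K:=K+2L^4\kappa$. Either $\bar K\le2K$ or $\bar K\le e^{Cd}$. Since $\gamma\ge3/4$, Young's inequality gives
$$\bar K^{5/8}z\le\bar K^\gamma+z^6\qquad(z\ge0).\tag{A.9}$$

In statement 2, calls end almost surely because $J^{\pi_0}<\infty$ and $c\ge1$ outside $\mathbb G$. Summing Proposition 1 over the doubling epochs gives
$$\mathbb E\operatorname{Reg}_K\le C\big(\bar K^\gamma+\kappa L_0\sqrt{\bar K}\big)\log^5\bar K .$$
The statement follows by applying $\log^5\bar K\le C\bar K^{1/8}$ and (A.9) to the second term.

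In statement 3, goal reaching follows from Proposition 2. For the regret, consider two events, each of probability at least $1-\delta/2$.

* In every epoch $R=2^j$, each of $\mathcal N$, $\nu$ and $\Sigma$ is at most $6j^2/\delta$ times its bound in Proposition 1. This uses Markov's inequality.
* For every $i$, the $i$-th call costs at most $(4i^2/\delta)^A$ times the squared norm of its start state. This uses Proposition 2.

Suppose both events occur, and put $Y:=e^{Cd}/\delta$. Up to episode $K$, the terms $\mathcal N$ sum to at most $C\delta^{-1}\bar K^\gamma\log^7\bar K$. There are at most $Y\log^8\bar K$ calls, and the squared norms of their start states sum to at most $Y\sqrt{\bar K}\log^7\bar K$.

Put $A':=23A$. Using $\log\bar K\le8A'\bar K^{1/(8A')}$ and (A.9), the total cost of the calls is at most
$$\sqrt{\bar K}\,(Y\log\bar K)^{A'}\le\bar K^{5/8}(8A'Y)^{A'}\le\bar K^\gamma+(8A'Y)^{6A'} .$$
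Since $\delta\le1/2$, the last term is at most $\delta^{-\exp\exp(Cd)}$. ∎

### A.3 On the lower bounds

**Proof of statement 1 of Theorem 2.** Let $\mathbf e$ be a unit vector, $M:=\lceil16K^{1/(d+2)}\rceil$ and $\omega:=1/(2M)$. Choose a $2\omega$-separated set $\mathcal X$ in the ball of radius $1/2$ around $2\mathbf e$, with $|\mathcal X|\ge(M/2)^n$. The start states cycle through $\mathcal X$.

Split $\mathbb A$ into $M^m$ equal cubes. For each $x\in\mathcal X$, independently, let $a^x$ be the center of a uniformly random cube. Put $c(s,a):=\|s\|^2$ and
$$\mu(s,a):=\tfrac12\min\{1,(s\cdot\mathbf e)_+\}-\sum_{x\in\mathcal X}\big(\omega-\max\{\|s-x\|,\|a-a^x\|\}\big)_+ .$$
The next state is $-2\mathbf e$ with probability $\mu(s,a)$, and $0$ otherwise.

Since $\mu(-2\mathbf e,\cdot)=0$, we have $Q=\|s\|^2+4\mu$. The environment therefore lies in $\mathcal M_8$. Every policy costs at most $3\|s\|^2$, and we give the agent a fixed constant policy as $\pi_0$.

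Fix $x$, and let $t\le1+K(2/M)^n$ be the number of episodes started there. Let $t_i$ be the expected number of these episodes in which cube $i$ is played first, in the environment with the bump at $x$ removed. Then $\sum_it_i=t$.

The relative entropy from this environment to the one with the bump in cube $i$ is at most $4\omega^2t_i$. By the inequalities of Pinsker and Jensen, the expected fraction of episodes at $x$ in which the correct cube is played is at most
$$M^{-m}+\sqrt{2\omega^2tM^{-m}}\le\tfrac1{16}+\tfrac1{64}<\tfrac18 .$$

So, with probability at least $3/4$, at least $K/2$ episodes miss the correct cube. Each miss has $\Delta=4\omega$, for a total of at least $K/M\ge K^\gamma/17$.

The regret equals $\sum\Delta$ plus a martingale of variance at most $4K$. By Chebyshev's inequality, the martingale is at least $-4\sqrt K$ with probability at least $3/4$. Averaging over the $a^x$ yields the required environment. ∎

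**The cyclic environment.** Put $N:=2^{n-1}$. Choose unit vectors $e_i$, $i\in\mathbb Z/N$, at pairwise distance at least $1/2$. They exist because the balls of radius $1/2$ around a maximal such set cover the sphere, so their projections cover the unit ball of $\mathbb R^{n-1}$.

The map $e_i\mapsto e_{i+1}$ is $4$-Lipschitz. Extend it by Kirszbraun's theorem and project onto the unit ball to obtain a map $\psi$. Then $\Psi(s):=\|s\|\psi(s/\|s\|)$, with $\Psi(0):=0$, is positively homogeneous and $9$-Lipschitz, and $\|\Psi(s)\|\le\|s\|$.

Let $b_i(j)$, for integers $j\ge0$, be independent fair bits. Interpolate each $b_i$ linearly between the integers. With $a_1$ the first coordinate of $a$, define
$$b(s):=\sum_i\Big(1-4\Big\|\frac s{\|s\|}-e_i\Big\|\Big)_+b_i(\log_4\|s\|),$$
$$F(s,a):=\Big(\tfrac14+\big(4^7-\tfrac14\big)\min\{1,2|a_1-b(s)|\}\Big)\Psi(s).$$
Put $c(s,a):=\|s\|^2$ and $\chi(z):=\min\{1,(\|z\|-1)_+\}$. The next state is $F(s,a)$ with probability $\chi(F(s,a))$, and $0$ otherwise.

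**Lemma 2.** *For every choice of the bits, this environment satisfies (A1)–(A3) with an absolute constant.*

**Proof.** Condition (A2) holds because $\|F\|\le4^7\|s\|$ and the centered noise has norm at most $2$.

Put $z_0:=s$ and $z_{t+1}:=\Psi(z_t)/4$. Under any policy, until the episode ends, $S_t$ is $z_t$ times a factor of at least one. The choice $a_1=b(S_t)$ keeps this factor equal to one. It minimizes both the costs and the survival probabilities, so it is optimal. Hence $J(s)\le2\|s\|^2$, which gives (A1).

The function $\bar J:=\chi J$ vanishes on $\mathbb G$ and satisfies
$$\bar J(z)=\chi(z)\big(\|z\|^2+\bar J(\Psi(z)/4)\big).$$
We claim that it is $14r$-Lipschitz on the ball of radius $r$. This is clear for $r\le1$. If it holds for $r/4$, the slope on the ball of radius $r$ is at most
$$4r+2r+\tfrac94\cdot\tfrac{14r}4\le14r,$$
because $\chi$ is constant outside the ball of radius $2$.

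For $1<\|s'\|\le\|s\|$, the difference $|b(s)-b(s')|$ is at most an absolute constant times $\|s-s'\|/\|s'\|$. So $\|F(s,a)-F(s',a')\|$ is at most an absolute constant times $\|s-s'\|+\|s\|\,\|a-a'\|$. Since $Q=\|s\|^2+\bar J\circ F$, condition (A3) follows. ∎

**Proof of statement 2 of Theorem 2.** Start at $2\cdot4^{j_0}e_I$, with $I=0$ and an absolute constant $j_0$ chosen below. Take $L_*$ to be at least $8$, $2\cdot4^{j_0}$ and the constant of Lemma 2.

While the episode lasts, $S_t$ lies on the ray through $e_{I+t}$. Step $t$ depends only on the bits $b_{I+t}(j)$ and $b_{I+t}(j+1)$, where $j=\lfloor\log_4\|S_t\|\rfloor$. Call the step *fresh* if neither bit was used earlier.

As long as the episode lasts and all steps are fresh, define $\xi_t$ as follows. Put $\xi_t:=7$ if both bits equal the endpoint of $[0,1]$ farther from the first coordinate of $A_t$, with a fixed rule for ties. Put $\xi_t:=-1$ otherwise. Then
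$$\log_4\|F(S_t,A_t)\|\ge\log_4\|S_t\|+\xi_t .$$

Unused bits are independent of the past, so $\xi_t=7$ with conditional probability $1/4$. Once the episode has ended or a step has failed to be fresh, continue the sequence with independent draws from the same law. The $\xi_t$ are then independent and identically distributed, with mean $1$.

Put $\Xi_t:=\xi_0+\dots+\xi_{t-1}$, and choose $j_0$ so that $\mathbb P[\inf_t\Xi_t<-j_0]\le1/4$. For a multiple $T$ of $N$, let $E_T$ be the event that
$$\Xi_t\ge-j_0\quad(t\le T),\qquad\Xi_{t+N}-\Xi_t\ge N/2\quad(t\le T-N).$$

On $E_T$, induction on $t$ shows that the episode lasts until time $T$ and that all its steps up to that time are fresh. Indeed, the first condition keeps the norm at least $2$, where $\chi=1$. The second makes $\log_4\|S_t\|$ grow by at least $2$ between visits to the same ray. Consequently, the episode costs at least $\|S_T\|^2\ge4^T$.

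By Hoeffding's inequality, each window of length $N$ violates the second condition with probability at most $e^{-N/128}$. All the conditions are increasing events, so Harris's inequality gives
$$\mathbb P[E_T]\ge\tfrac34\big(1-e^{-N/128}\big)^T\ge\tfrac34\exp\big(-2Te^{-N/128}\big).$$

Let $T$ be the largest multiple of $N$ not exceeding $\frac14e^{N/128}\log(1/\delta)$. Then $\mathbb P[E_T]\ge\frac34\sqrt\delta\ge\delta$. For $n\ge20$ we also have $T\ge e^{N/256}\log(1/\delta)$, and $N/256=2^{n-9}$. Averaging over the bits yields the required environment. ∎

**Proof of statement 3 of Theorem 2.** Now let $I$ be uniform and independent of the bits. Put
$$\beta:=2^{n/2-7}\ge8,\qquad t_1:=\lceil32(\beta+7)\rceil\le64\beta\le N .$$
Let $T$ be the smallest multiple of $N$ that is at least $e^{N/256}$. If $E_T$ fails, then one of the following events occurs:

* $F_1$: $\Xi_t<-j_0$ for some $t\le t_1$;
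* $F_2$: $\Xi_t<0$ for some $t>t_1$, or some window violates the second condition of $E_T$.

If the advice is replaced by a fixed string, the $\xi_t$ are independent as before. Hoeffding's inequality then gives
$$\mathbb P[F_2]\le32e^{-t_1/32}+Te^{-N/128}\le2^{-\beta}/8 .$$
A union bound over the at most $2^\beta$ strings shows that $\mathbb P[F_2]\le1/8$ with the true advice.

The event $F_1$ depends on the environment only through the advice and the bits on the rays $I,\dots,I+t_1-1$. Different rays carry independent bits, and each ray belongs to this block with probability $t_1/N$. By the chain rule, the mutual information between the advice and the bits of the block, given $I$, is at most $\beta t_1/N$.

For advice independent of the bits, $\mathbb P[F_1]\le1/4$. For the true advice, Pinsker's inequality therefore gives
$$\mathbb P[F_1]\le\tfrac14+\sqrt{\beta t_1/(2N)}\le\tfrac14+\tfrac1{16}.$$

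Hence $\mathbb P[E_T]\ge1/2$. On $E_T$ the episode costs at least $4^T\ge\exp\exp(2^{n-9})$. Averaging over $I$ and the bits completes the proof. ∎
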